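# The Sharp Doubly Exponential Complexity of Guarded Bregman Alternating Projections for Gromov–Wasserstein Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive KL-BAPG (A-KL-BAPG), a recent Gromov–Wasserstein (GW) solver of Zhang and Uribe, restricts its steps so that the projective diameter of the coupling grows logarithmically. Its $O(1/\log N)$ guarantee concerns a residual that discounts small entries. We determine what the method can guarantee for stationarity itself, measured by the Frank–Wolfe gap. On spaces of negative type, which include Euclidean data, reaching gap $\varepsilon$ takes $\exp\exp\Theta(\varepsilon^{-2})$ iterations in the worst case. Removing the guard saves one exponential, and no bounded step-size rule saves more: the optimal complexity is $\exp\Theta(\varepsilon^{-2})$. On general $n$-point metric spaces, the gap of A-KL-BAPG can stay above an absolute constant for $\exp\exp(n^{1-o(1)})$ iterations. Averaging the iterates restores a rate on all instances and replaces $\varepsilon^{-2}$ by $\varepsilon^{-1}$, which is again sharp. The matching lower bounds hold for GW from a start whose entries are at least inverse polynomial, and for fused GW from the product coupling. For unfused GW from the product coupling, we prove a doubly exponential lower bound with a smaller power of $1/\varepsilon$.

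## 1 Introduction

The GW problem aligns two distributions by matching their internal distances (Mémoli, 2011). It is a nonconvex quadratic program over the transport polytope, so solvers aim at first-order stationary points. Conditional-gradient, proximal and projected-gradient methods solve a transport or projection subproblem in every iteration (Peyré et al., 2016; Xu et al., 2019; Liang and Yang, 2026). KL-BAPG replaces that subproblem by a single row or column normalization (Li et al., 2023).

A fixed penalty leaves KL-BAPG infeasible. Zhang and Uribe (2026) remove this defect by increasing the penalty under a projective-diameter guard. They prove a best-iterate $O(1/\log N)$ bound for a weighted squared residual. Under a support assumption, they also obtain a stationary accumulation point. The weights in their residual vanish with the entries of the coupling, so the first result gives no rate for the second. We ask for the best such rate, and for how much of its slowness is caused by the guard.

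Entropic methods are known to stall near the boundary (Chen et al., 2024). The closest quantitative results concern potential games. Building on Panageas et al. (2023), Anagnostides et al. (2026a) show that multiplicative weights can need $2^{\Omega(m\log m)}$ steps to reach accuracy $1/\mathrm{poly}(m)$ in an $m\times m$ game. They also prove an $\exp(O(\varepsilon^{-2}))$ upper bound for a lazy alternating variant. Anagnostides et al. (2026b) keep the gap of Euclidean follow-the-regularized-leader bounded below on a smooth nonanalytic objective. They use directions whose current gradient is favorable while their accumulated gradient is not.

Our lower bounds use this last mechanism. To determine the exponent for GW, we must produce it with a concave quadratic objective, and then factor that objective through two bounded distance matrices with only constant loss.

The contributions are as follows.

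- **A sharp complexity for the guarded method.** On spaces of negative type, A-KL-BAPG needs $\exp\exp\Theta(\varepsilon^{-2})$ iterations. The upper bound uses no support assumption.
- **A barrier for all bounded schedules.** Every such schedule, even one chosen with knowledge of the instance, needs $\exp\Omega(\varepsilon^{-2})$ iterations. An unguarded power schedule attains this exponent.
- **General metrics and averaged iterates.** Without negative type, even constant accuracy can take A-KL-BAPG doubly exponential time. For averaged iterates we obtain matching bounds over all instances.

## 2 Problem Formulation, Algorithms and Main Results

Let $D_X\in[0,1]^{n\times n}$ and $D_Y\in[0,1]^{m\times m}$ be symmetric, and let $M\in[0,1]^{n\times m}$. Let $\mathcal C$ be the set of couplings of positive probability vectors $\mu,\nu$. Write $Q(U,V)=\langle D_XUD_Y,V\rangle$ and $Q(U)=Q(U,U)$. We consider

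$$\min_{X\in\mathcal C}F(X),\qquad F(X)=-Q(X)+2\langle M,X\rangle .$$

This is GW when $M=0$, and fused GW (FGW) otherwise. Put $G(X)=-\frac12\nabla F(X)=D_XXD_Y-M$. Then $|Q(U,V)|\le\|U\|_1\|V\|_1$, and $\|G(X)\|_\infty\le1$ for every probability matrix $X$. Both norms are entrywise.

We measure stationarity by

$$\operatorname{gap}(P)=\max_{P'\in\mathcal C}\langle G(P),P'-P\rangle,\qquad \mathcal E(X)=\min_{P\in\mathcal C}\{\operatorname{gap}(P)+3\|X-P\|_1\}.$$

The first quantity is half the Frank–Wolfe gap of $F$. It is $3$-Lipschitz on probability matrices, so $\mathcal E=\operatorname{gap}$ on $\mathcal C$. Moreover, $\mathcal E(X)=0$ exactly when $X$ is feasible and stationary.

An instance has *negative type* if the quadratic forms of $D_X$ and $D_Y$ are nonpositive on vectors with zero sum. Euclidean and squared Euclidean distances have this property. It implies $Q(U)\ge0$ whenever $U$ has zero row and column sums, so $F$ is concave on $\mathcal C$ (see Maron and Lipman, 2018).

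### 2.1 Algorithms

We index KL-BAPG by half-steps. From a positive $X_0\in\mathcal C$, it computes

$$X_{k+1}=\mathcal N_k\big(X_k\odot\exp(\alpha_kG(X_k))\big),\tag{1}$$

where $\mathcal N_k$ rescales the rows to $\mu$ for even $k$ and the columns to $\nu$ for odd $k$. Define

$$S_k=\sum_{l<k}\alpha_l,\qquad Z_k=\frac1{S_k}\sum_{l<k}\alpha_lX_l,\qquad H=\max\{1,-\log\min_{ij}X_0(i,j)\},$$

with $Z_0=X_0$. For uniform marginals and the product start, $H=O(\log nm)$.

A-KL-BAPG takes $\alpha_{2t}=\alpha_{2t+1}$. It uses a constant step for $k_0$ cycles and then backtracks to enforce

$$\Delta(X_{2k_0+2t})\le\Delta(X_{2k_0})+a\log(t+1),\qquad \Delta(X)=\max_{i,i',j,j'}\log\frac{X_{ij}X_{i'j'}}{X_{ij'}X_{i'j}}.\tag{2}$$

We fix any admissible parameters and the growth bound $B_\Delta=8$, which is valid under our normalization.

Call a schedule *regular* if, for some $A_0\ge1$ and $\beta\in(2/3,1)$, it satisfies $0<\alpha_k\le A_0(k+1)^{-\beta}$ and is nonincreasing for $k\ge A_0$. By Lemma 7 of Zhang and Uribe (2026), A-KL-BAPG is regular and has $\alpha_k\ge c/(k+1)$, with constants depending only on its parameters. That lemma uses only a bound on $\|G\|_\infty$, so it also covers FGW.

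### 2.2 Main Results

**Theorem 1 (Lower bounds).** *There are absolute constants $c,C>0$ with the following property. Fix $\bar\alpha>0$, and let $L$ be a power of two that is large enough in terms of $\bar\alpha$. For each item below there is an instance, given by two metric spaces of diameter at most one with uniform marginals, on which the stated bounds hold for every schedule with $0<\alpha_k\le\bar\alpha$ and every $k$ with $S_k\le e^{cL}$.*

1. *The instance has negative type, $\mathcal E(X_k)\ge cL^{-1/2}$ and $\mathcal E(Z_k)\ge cL^{-1}$.*
2. *$\mathcal E(X_k)\ge c$.*
3. *The instance has negative type, $M=0$, $X_0=\mu\nu^\top$, $n,m\le L^C$ and $\mathcal E(X_k)\ge L^{-C}$.*

*In items 1 and 2 all iterates are feasible, and each item holds in both of the following forms:*

- *(GW) $M=0$, $n=m\le L\log^2L$, and the entries of $X_0$ are at least $n^{-C}$.*
- *(FGW) $n=m\le L^C$ and $X_0=\mu\nu^\top$.*

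*For A-KL-BAPG, with $L$ large in terms of its parameters, all these bounds hold for every $k\le\exp(e^{cL/2})$.*

The next theorem shows that item 1 is optimal. Its conclusion for averages applies to every instance.

**Theorem 2 (Upper bounds).** *For a regular schedule there is $C=C(A_0,\beta)$ such that, whenever $S_N\ge CH$,*

$$\min_{k\le N}\mathcal E(Z_k)\le\frac{C}{\log(S_N/H)}.$$

*If the instance has negative type, then also*

$$\min_{k\le N}\mathcal E(X_k)^2\le\frac{C}{\log(S_N/H)}.$$

For A-KL-BAPG, both bounds are $O\big(1/\log(H^{-1}\log N)\big)$. Item 2 of Theorem 1 shows that negative type cannot be dropped from the second bound.

**Corollary 1 (Sharp complexity).** *Take the worst case over instances and starts with $H\le1/\varepsilon$. As $\varepsilon\to0$, the number of iterations needed to reach $\mathcal E\le\varepsilon$ is as follows.*

| Output | Instances | A-KL-BAPG | Best schedule bounded by $\bar\alpha$ |
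|---|---|---|---|
| $X_k$ | negative type | $\exp\exp\Theta(\varepsilon^{-2})$ | $\exp\Theta(\varepsilon^{-2})$ |
| $Z_k$ | all, or negative type | $\exp\exp\Theta(\varepsilon^{-1})$ | $\exp\Theta(\varepsilon^{-1})$ |

*The table is unchanged if we restrict to $M=0$, or instead to $X_0=\mu\nu^\top$.*

**Remark 1.** The GW forms of items 1 and 2 also bound the projected residual $r_{\rm stat}$ used in the experiments of Zhang and Uribe. Let $s=(2\|D_X\|_2\|D_Y\|_2)^{-1}$. For $P\in\mathcal C$, let $P^+$ be the Euclidean projection of $P+2sG(P)$ onto $\mathcal C$, so that $r_{\rm stat}=\|P^+-P\|_F/s$. The projection inequality gives $2\langle G(P),P'-P^+\rangle\le\sqrt2\,r_{\rm stat}$ for all $P'\in\mathcal C$. When $M=0$, Cauchy–Schwarz gives $2\langle G(P),P^+-P\rangle\le r_{\rm stat}$. Hence $r_{\rm stat}\ge\frac45\operatorname{gap}(P)$.

## 3 Complexity Analysis

We first define a payoff matrix on a finite group. We then state the three propositions behind the theorems.

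Fix a large power of two $\lambda_0$, then a large $B$, and then a large power of two $L_0$. These are absolute constants. Let $L\ge L_0$ be a power of two, let $R=\lambda_0/(2\pi)$, and let $W\in\{\sqrt L,L\}$.

Let $\Gamma$ be the product of the dihedral group of order $2L$ and the group of signed $3\times3$ permutation matrices, so $|\Gamma|=96L$. Call $g=(\vartheta,O)$ *proper* if $\vartheta$ is a rotation and $Oe_1=e_\tau$ for some $\tau\in\{1,2,3\}$. Its *position* is the integer $j\in(-L/2,L/2]$ for which $\vartheta$ has angle $2\pi j/L$. We call it a *path*, *start* or *witness* element according as $\tau=1,2$ or $3$. Improper elements are assigned position $0$. Let $\Sigma$ be the set of start elements with position $0$.

Define

$$r=\big(1,\sqrt{1-40/R^2},\,1+W\big)^\top,\qquad b=\sqrt{BL}\,\Big(1,\,1,\,1-\frac{W(R^2-10)}{BL}\Big)^\top .$$

Let $\mathsf A=rr^\top$, except that its $(3,3)$ entry is replaced by $0$ when $W=L$. For $1\le f<L/2$, let $\operatorname{Rot}_f$ be the standard planar dihedral representation that sends the rotation of angle $2\pi j/L$ to the rotation of angle $2\pi fj/L$. Set

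$$K(g,g')=\sum_\ell\operatorname{Tr}\big(A_\ell\,\sigma_\ell(g)\,\Pi_\ell\,\sigma_\ell(g')^\top\big),\tag{3}$$

with the following terms.

| $\sigma_\ell(\vartheta,O)$ | $A_\ell$ | $\Pi_\ell$ |
|---|---|---|
| $\operatorname{Rot}_{L/\lambda_0}(\vartheta)\otimes O$ | $\frac12R^2I_2\otimes\mathsf A$ | $I_2\otimes e_1e_1^\top$ |
| $\operatorname{Rot}_{L/\lambda}(\vartheta)$, for $\lambda=2\lambda_0,4\lambda_0,\dots,L$ | $\frac12\sqrt{\lambda_0}\,\lambda I_2$ | $I_2$ |
| $\operatorname{Rot}_3(\vartheta)$ | $\frac{5L}{3\pi}\mathbf 1_2\mathbf 1_2^\top$ | $e_1e_1^\top$ |
| $O$ | $bb^\top$ | $e_1e_1^\top$ |
| $\det\vartheta$ | $BL$ | $1$ |

The matrix $K$ is symmetric, with entries $O(L)$. For a probability vector $q$ on $\Gamma$, put $\operatorname{gap}_K(q)=\max_g(Kq)(g)-q^\top Kq$.

**Proposition 1 (Slow trajectory).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\xi\ge1$ and $\Lambda\ge C_0(\log L+\xi)$. Given weights $0<\tilde\alpha_k\le\xi$ and probability vectors $q_k$ on $\Gamma$, put $T_k=\sum_{l<k}\tilde\alpha_l$ and $z_k=T_k^{-1}\sum_{l<k}\tilde\alpha_lq_l$, with $z_0=q_0$. Suppose that*

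$$q_k(g)\propto\exp\big(\Lambda\mathbf 1_\Sigma(g)+T_k(Kz_k)(g)+\xi_k(g)\big),\qquad\|\xi_k\|_\infty\le\xi .\tag{4}$$

*Then, as long as $T_k\le\Lambda e^{c_0L}$:*

- *(a) $\operatorname{gap}_K(q_k)\ge1$ and $\operatorname{gap}_K(z_k)\ge1$.*
- *(b) $\operatorname{gap}_K(q_k)\ge W$ if $T_k\ge\Lambda$.*
- *(c) $(Kz_k)(g)-(Kz_k)(g')\ge L$ for $g\in\Sigma$ and improper $g'$.*

**Proposition 2 (Bounded factorization).** *There are an absolute constant $\eta\in(0,1)$ and functions $f_X,f_Y:\Gamma\to[-\frac1{32},\frac1{32}]$, with mean zero and invariant under inversion, such that*

$$\frac1{|\Gamma|}\sum_{x\in\Gamma}f_X(x)f_Y(g^{-1}xg')=\frac\eta LK(g,g').$$

*If $W=\sqrt L$, then $K$, $[f_X(x^{-1}x')]_{x,x'}$ and $[f_Y(y^{-1}y')]_{y,y'}$ are positive semidefinite.*

For the upper bounds, let $P_k$ be the unique diagonal rescaling of $X_k$ that lies in $\mathcal C$. Let $h_k=\alpha_k/S_{k+1}$, and let $k_1$ be the first index with $S_k\ge H$.

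**Proposition 3 (Size-independent feasibility).** *Every regular schedule satisfies*

$$\sum_{k\ge k_1}h_k\|X_k-P_k\|_1\le C(A_0,\beta).$$

**Proof Sketch for Theorems 1 and 2.** The iterate $X_k$ is nearly a best response to the average $Z_k$, and this average evolves on the time scale $\log S_k$. Bounded potentials on that scale give Theorem 2.

For Theorem 1, the path elements lie on a curve of length $\Theta(L)$ inside a ball of radius $O(\sqrt L)$. The curve is a lacunary helix, as in the embeddings of Assouad (1983). A small tilt keeps the iterate about ten positions ahead of its average, so progress along the curve is logarithmic in $S_k$. In the fastest circle of the helix, the average lies slightly closer to the center than the iterate. The witnesses amplify this difference by $W$: they are profitable against the iterate but never against the average. Proposition 2 converts this into a GW gap of order $W/L$. Appendix A contains the full proofs.

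### 3.1 Discussion on Step-Size Schedules

**Harmonic schedule.** The choice $\alpha_k=1/(k+1)$ is regular and has $S_N\asymp\log N$. It therefore has the same worst-case complexity as A-KL-BAPG. Theorem 2 needs no smallness condition on $G$ for this schedule.

**Unguarded power schedule.** The choice $\alpha_k=\bar\alpha(k+1)^{-3/4}$ has $S_N\asymp N^{1/4}$ and attains the last column of Corollary 1. In the worst case, the guard thus costs a full exponential.

**Constant penalty and exact projections.** Theorem 1 includes constant steps. In items 1 and 2, one normalization already gives a feasible coupling, so further inner Sinkhorn iterations change nothing. By comparison, Frank–Wolfe reaches gap $\varepsilon$ after $O(\varepsilon^{-2})$ linear transport solves (Lacoste-Julien, 2016).

## 4 Conclusion

On spaces of negative type, the stationarity guarantee of A-KL-BAPG can be made quantitative, and its sharp complexity is $\exp\exp\Theta(\varepsilon^{-2})$. Changing the bounded schedule can remove one exponential but not both. These are worst-case statements, and the constants in our constructions are large. We have not determined the exact power of $1/\varepsilon$ when $M=0$ and the product start are imposed together. Unbounded steps are also outside our lower bounds.

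## A Proofs

### A.1 Payoffs Along the Helix

Let $\zeta(u)=R(\cos(u/R),\sin(u/R))$. Let $\gamma(u)$ consist of the planar blocks

$$\lambda_0^{1/4}\sqrt\lambda\,\Big(\cos\frac{2\pi u}\lambda,\sin\frac{2\pi u}\lambda\Big),\qquad\lambda=2\lambda_0,4\lambda_0,\dots,L,$$

followed by the coordinate $\theta(u)=\sqrt{10L/(3\pi)}\,\sin(\pi/4+6\pi u/L)$. On proper elements, (3) reads

$$K=\mathsf A_{\tau\tau'}\langle\zeta(j),\zeta(j')\rangle+\langle\gamma(j),\gamma(j')\rangle+b_\tau b_{\tau'}+BL.\tag{5}$$

Call path and start elements *active*. Put $\tilde\zeta(g)=r_\tau\zeta(j)$ for active $g$, and $\tilde\zeta(g)=0$ otherwise. Write $\bar\zeta(z)=\mathbb E_z\tilde\zeta$.

A probability vector $z$ is *localized* if its inactive mass is at most $L^{-3}$, its mean position $u$ satisfies $|u|\le L/\lambda_0$, and its position has variance at most $150$. Below, $\pm0.1$ denotes an error of at most $0.1$.

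**Lemma 1.** *Let $z$ be localized with mean position $u$. There is a constant $U_0$ such that $U=Kz-U_0$ has the following properties, where $v=j-u$.*

1. *If $|v|\le200$, then $U(j,1)=-\frac12(v-10)^2\pm0.1$ and $U(j,2)=-\frac12(v-10)^2-20\pm0.1$. Otherwise both are at most $-1000$.*
2. *$U(j,3)=U(j,1)+W\big(\langle\zeta(j),\bar\zeta(z)\rangle-R^2+10\big)\pm0.1$.*
3. *$U(g')\le U(g)-L$ whenever $g$ is active and $g'$ is improper.*

*Moreover, $\operatorname{gap}_K(z)\ge1$.*

*Proof.* In error terms involving $R$ or $\lambda_0$, the implied constants are independent of $\lambda_0$. The inactive mass contributes $O(L^{-2})$ to each payoff. Hence (5) gives

$$(Kz)(j,\tau)=r_\tau\langle\zeta(j),\bar\zeta(z)\rangle+\langle\gamma(j),\mathbb E_z\gamma\rangle+b_\tau\sqrt{BL}+BL+O(L^{-2}).\tag{6}$$

This proves item 2.

Let $\varphi=(\zeta,\gamma)$ and $y=(\bar\zeta(z),\mathbb E_z\gamma)$. Summing geometric series gives $|\varphi'|\le2$ and $|\varphi''|=O(1/R)$. Taylor's theorem, the variance bound and $(1-r_2)R=O(1/R)$ yield

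$$|y-\varphi(u)|=O(1/R).\tag{7}$$

Choose $U_0=\langle\varphi(u),y\rangle+2BL+50$. Since $\varphi$ has period $L$, we may reduce $v$ to $[-L/2,L/2]$. This does not change whether $|v|\le200$. By (6) and (7),

$$U(j,1)=-\psi(v)+\theta(u)\big(\theta(u+v)-\theta(u)\big)-50+O(|v|/R)+O(L^{-2}),$$

where

$$\psi(v)=R^2\Big(1-\cos\frac vR\Big)+\sqrt{\lambda_0}\sum_\lambda\lambda\Big(1-\cos\frac{2\pi v}\lambda\Big).$$

Suppose $|v|\le200$. Then $\psi(v)=v^2/2+O(\lambda_0^{-1/2})$. Also

$$\theta(u)\theta'(u)=10\cos(12\pi u/L)=10+O(\lambda_0^{-2}),$$

and $\sup|\theta|\sup|\theta''|=O(1/L)$. This gives the stated value of $U(j,1)$.

If $200<|v|\le\lambda_0/2$, then $\psi(v)\ge2v^2/\pi^2\ge40|v|$. If $|v|>\lambda_0/2$, some $\lambda$ in the sum satisfies $\lambda/4\le|v|\le\lambda/2$, so $\psi(v)\ge2\sqrt{\lambda_0}|v|\ge40|v|$. Since $\sup|\theta|\sup|\theta'|=20$, we obtain $U(j,1)\le-19|v|$ in both cases.

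Next,

$$U(j,2)-U(j,1)=-(1-r_2)\langle\zeta(j),\bar\zeta(z)\rangle+O(L^{-2}),$$

and $(1-r_2)R^2=20+O(R^{-2})$. The inner product is at most $R^2$ in absolute value. By (7), it equals $R^2+O(1)$ when $|v|\le200$. This completes item 1.

For item 3, consider payoffs against an active element. The first three rows of the table contribute $O(L)$, with a constant independent of $B$. The last two contribute $2BL$ for active $g$. For improper $g'$ they contribute at most $BL/2$, because $B\ge2R^2$ gives $b_\tau\in[\frac12,1]\sqrt{BL}$. A large $B$ proves the claim.

Finally, Cantelli's inequality gives $z(v<5)\ge25/175=1/7$. Active elements in this event have $U\le-12.4$, and all active elements have $U\le0.1$. Thus $\mathbb E_zU\le-1.5$. A path element nearest to $u+10$ has $U\ge-1/4$, so $\operatorname{gap}_K(z)\ge1$. ∎

### A.2 The Slow Trajectory

**Proof of Proposition 1.** Take $c_0=1/(20\lambda_0)$. Choose $C_0$ so large that

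$$96L\,e^{2\xi-\Lambda/100}\le L^{-3},\qquad100\xi/\Lambda\le1/6 .\tag{8}$$

Let $u_k$ be the mean position of $z_k$. We prove inductively, in the stated range, that

$$z_k\text{ is localized},\qquad-1\le u_k\le L/\lambda_0-13,\qquad|\bar\zeta(z_k)|^2\le R^2-39.\tag{9}$$

Under (9), $\langle\zeta(j),\bar\zeta(z_k)\rangle\le R^2-19.5$ for all $j$. Lemma 1, applied to $z_k$, then gives $U\le-9W$ on witnesses and $U\le0.1$ everywhere. Let $k_*$ be the first index with $T_k\ge\Lambda/100$.

*Initial phase.* We claim that $q_k(\Sigma)\ge1-L^{-3}$ for $k<k_*$. For $k=0$ this follows from (4) and (8).

If the claim holds before index $k$, then $z_k(\Sigma)\ge1-L^{-3}$. This implies (9), because $|\tilde\zeta|^2=R^2-40$ on $\Sigma$. It also gives $|u_k|\le L^{-2}$, so $U\ge-71$ on $\Sigma$. For $k<k_*$, the log-weights on $\Sigma$ therefore exceed all others by at least

$$\Lambda-72T_k-2\xi\ge0.28\Lambda-2\xi.$$

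The claim follows from (8). In particular, $q_k$ is localized for $k<k_*$, and (9) holds for $k\le k_*$.

*Concentration in the moving phase.* Let $k\ge k_*$ and assume (9). Let $E_k$ consist of the path elements with $8\le j-u_k\le12$. Add $\Sigma$ to $E_k$ if both $u_k\le5$ and $T_k<\Lambda$.

Some path element has $U\ge-1/4$. In contrast, every $g\notin E_k$ satisfies

$$U(g)+\Lambda\mathbf 1_\Sigma(g)/T_k\le-5/4 .$$

For $g\notin\Sigma$ this follows from Lemma 1 and the bound on witnesses. For $g\in\Sigma$ there are two cases. If $u_k>5$, then $U(g)\le-132$ and $\Lambda/T_k\le100$. If $T_k\ge\Lambda$, then $U(g)\le-19$ and $\Lambda/T_k\le1$. By (4) and (8), we conclude that

$$q_k(E_k)\ge1-L^{-3},\qquad\mathbb E_{q_k}(j-u_k)^2\le145,\qquad-1\le\mathbb E_{q_k}j\le u_k+13 .\tag{10}$$

In particular, $q_k$ is localized.

*Propagation of (9).* We have $z_{k+1}=(1-h)z_k+hq_k$, where $h=\tilde\alpha_k/T_{k+1}\le1/6$. The bound on inactive mass is preserved. The new variance is at most $\mathbb E_{z_{k+1}}(j-u_k)^2\le150$. Moreover,

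$$-1\le u_{k+1}\le u_k+13h\le u_k+13\log(T_{k+1}/T_k).$$

Summing from $k_*$, we obtain

$$u_{k+1}\le1+13\log(100T_{k+1}/\Lambda)\le L/\lambda_0-13$$

whenever $T_{k+1}\le\Lambda e^{c_0L}$.

Write $\bar\zeta=\bar\zeta(z_k)$. Jensen's inequality gives

$$|\bar\zeta(z_{k+1})|^2\le\mathbb E_{q_k}\big|(1-h)\bar\zeta+h\tilde\zeta\big|^2=(1-h)|\bar\zeta|^2+h\,\mathbb E_{q_k}\big[\,|\tilde\zeta|^2-(1-h)|\tilde\zeta-\bar\zeta|^2\big].$$

The bracket is always at most $R^2$, and it is at most $R^2-40$ on $\Sigma$. On path elements of $E_k$, (7) gives $|\tilde\zeta-\bar\zeta|\ge7$, so the bracket is again at most $R^2-40$. By (10), its expectation is at most $R^2-39$. This closes the induction. Parts (a) and (c) now follow from Lemma 1.

*The witness.* Suppose $T_k\ge\Lambda$, and let $j_*$ be an integer nearest to $u_k+10$. Then $E_k$ contains only path elements with $|j-j_*|\le2$. Hence

$$\langle\zeta(j_*),\bar\zeta(q_k)\rangle\ge R^2\cos(2/R)-2R^2L^{-3}\ge R^2-3 .$$

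Now apply Lemma 1 to $q_k$, whose mean position is within $3$ of $j_*$. It gives $U(j_*,1)\ge-85$, $U(j_*,3)\ge7W-86$ and $\mathbb E_{q_k}U\le1$. Thus $\operatorname{gap}_K(q_k)\ge7W-87\ge W$. ∎

### A.3 Realization by Metric Spaces

**Proof of Proposition 2.** The $\sigma_\ell$ are nontrivial, absolutely irreducible and pairwise inequivalent orthogonal representations, of dimensions $d_\ell\le6$. By Schur orthogonality their entries have mean zero, and

$$\frac1{|\Gamma|}\sum_x\operatorname{Tr}(U\sigma_\ell(x))\operatorname{Tr}(V\sigma_{\ell'}(x))=\begin{cases}\operatorname{Tr}(UV^\top)/d_\ell,&\ell=\ell',\\0,&\ell\ne\ell'.\end{cases}$$

Define

$$f_X(x)=\sqrt{\frac\eta L}\sum_\ell\frac{\operatorname{Tr}(A_\ell\sigma_\ell(x))}{\|A_\ell\|_2^{1/2}},\qquad f_Y(y)=\sqrt{\frac\eta L}\sum_\ell d_\ell\|A_\ell\|_2^{1/2}\operatorname{Tr}(\Pi_\ell\sigma_\ell(y)).$$

Taking $U=A_\ell$ and $V=\sigma_\ell(g')\Pi_\ell\sigma_\ell(g)^\top$ gives the claimed identity. Symmetry of $A_\ell$ and $\Pi_\ell$ gives invariance under inversion.

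The values of $\lambda$ form a geometric sequence, so $\sum_\ell\|A_\ell\|_2^{1/2}=O(\sqrt L)$. A small absolute $\eta$ therefore gives the required range.

If $W=\sqrt L$, all $A_\ell$ and $\Pi_\ell$ are positive semidefinite. Each summand in the three matrices is then a Gram matrix. ∎

The next lemma lets us work with matrices that have a nonzero diagonal.

**Lemma 2.** *Suppose the entries of $D_X,D_Y$ lie in $[\frac12,\frac34]$. Split each index into at least four points of equal mass. Then there are metrics of diameter at most one on the resulting sets for which (1), $\operatorname{gap}$ and $\Delta$ are unchanged on block-constant matrices. Negative type is preserved.*

*Proof.* Let $D$ be either matrix, and split index $i$ into $n_i$ points. Keep the distances between different blocks, and extend $M$ blockwise. Give distinct points of block $i$ the distance $D_{ii}n_i/(n_i-1)$. All nonzero distances lie in $[\frac12,1]$, so the triangle inequality holds.

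The average distance from a point to a block equals the original entry of $D$. Thus $G$ is unchanged on block-constant matrices, and so are the update and the gap. The cross-ratios are unchanged as well.

The new matrix is the block-constant extension of $D$ plus the diagonal blocks $\frac{D_{ii}}{n_i-1}(\mathbf 1\mathbf 1^\top-n_iI)$. These blocks are negative semidefinite, so negative type is preserved. ∎

### A.4 Lower Bounds

**Proof of Theorem 1.** Proposition 1(b) applies only after an initial delay. We cover this delay by running smaller copies in parallel.

*Step 1: four independent copies.* Let $L_1=L$ and $L_4=L_0$. For $i=2,3$, let $L_i$ be the least power of two with $e^{c_0L_i}\ge L_{i-1}^2$. Then $L_2\asymp\log L$ and $L_3\asymp\log\log L$.

Fix an integer $C_1\ge21C_0$. For $i\le3$, put $\xi^{(i)}=20\log L_i$ and $\Lambda_i=C_1\log L_i$. Put $\xi^{(4)}=\xi^{(1)}$ and $\Lambda_4=\Lambda_1$. For large $L$, each $\xi^{(i)}$ is at least $\bar\alpha$. Use $W_i=\sqrt{L_i}$ for item 1 and $W_i=L_i$ for item 2.

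On the product $\mathcal G$ of the four groups $\Gamma_i$, take uniform marginals and

$$D_X(x,x')=\frac58-\sum_{i=1}^4f_X^{(i)}(x_i^{-1}x_i'),\qquad D_Y(y,y')=\frac58-\sum_{i=1}^4f_Y^{(i)}(y_i^{-1}y_i').$$

Lemma 2 turns these into metric spaces with $4|\mathcal G|$ points. They have negative type in item 1.

For a probability vector $p$ on $\mathcal G$ with marginals $p^{(i)}$, define the coupling $X_p(x,y)=p(x^{-1}y)/|\mathcal G|$. Terms involving different factors average to zero. Proposition 2 therefore gives

$$(D_XX_pD_Y)(x,xg)=\frac{25}{64}+\sum_i\frac\eta{L_i}\big(K^{(i)}p^{(i)}\big)(g_i).\tag{11}$$

Thus the multiplicative update of $X_p$ still depends only on $x^{-1}y$. Either normalization just divides it by its total mass. So (1) is multiplicative weights on $p$, every iterate is feasible, and product distributions remain products.

The largest entry of $G(X_p)$ is attained along a whole coupling $X_{\delta_g}$. Hence $\operatorname{gap}(X_p)$ is the maximal payoff minus the mean payoff. It is the sum of the four nonnegative gaps of the factors.

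*Step 2: the two initializations.* In the GW form, take $p_0^{(i)}\propto\exp(\Lambda_i\mathbf 1_\Sigma)$. The size is $O(L\log L\log\log L)$, and the entries of $X_0$ are at least $n^{-C}$. Factor $i$ satisfies (4) with $\xi_k=0$ and $\tilde\alpha_k=\eta\alpha_k/L_i$.

In the FGW form, replace $\Gamma_i$ by $\Gamma_i\times\mathbb Z_{J_i}$, where $J_i=e^{\Lambda_i}$ is an integer. Let $f_X^{(i)},f_Y^{(i)}$ ignore the new coordinate. Call $(g,t)$ *free* if $g\in\Sigma$ or $t=0$. Let $M(x,y)$ be one quarter of the number of components of $x^{-1}y$ that are not free, and start from the uniform coupling. The size is polynomial in $L$. The conclusions of Step 1 still hold, since $M$ is additive and depends only on $x^{-1}y$.

Fix a factor $i$, and let $\omega_k$ be its non-free mass. Its quadratic payoff is at most $2^{-10}$ in absolute value. Every free element therefore beats every non-free element by at least $1/8$. At least a fraction $1/(96L_i)$ of the elements are free, so $\omega_k\le\min\{1,96L_ie^{-S_k/8}\}$. Comparison with an integral gives

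$$\sum_k\alpha_k\omega_k\le\bar\alpha+8\log(96L_i)+8\le\xi^{(i)}$$

for large $L$.

Let $q_k$ be the law of $g$ conditioned on being free. Each $g\in\Sigma$ has $J_i$ free copies, and every other $g$ has one. Hence $q_k$ satisfies (4) with $\tilde\alpha_k=\eta\alpha_k(1-\omega_k)/L_i$. The non-free contribution is absorbed in $\xi_k$, with $\|\xi_k\|_\infty\le\xi^{(i)}$.

The gap of this factor is at least $\omega_k/8$. It is also $1$-Lipschitz in $\ell^1$, and conditioning moves the distribution by $2\omega_k$. The gap is therefore at least

$$\max\Big\{\frac{\omega_k}8,\ \frac\eta{L_i}\operatorname{gap}_K(q_k)-2\omega_k\Big\}\ge\frac{\eta}{17L_i}\operatorname{gap}_K(q_k).\tag{12}$$

The same argument applies to $Z_k$, whose conditional law in this factor is $z_k$. In the GW form, (12) holds with $\omega_k=0$.

*Step 3: items 1 and 2.* In both forms,

$$\frac{\eta}{L_i}\big(S_k-\xi^{(i)}\big)\le T_k^{(i)}\le S_k.$$

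For $i\le3$, Proposition 1(b) and (12) give $\operatorname{gap}(X_k)\ge cW_i/L_i\ge cW_1/L$ whenever $L_i^2\le S_k\le e^{c_0L_i}$. These three intervals cover $[L_3^2,e^{c_0L}]$.

For large $L$ we have $L_3^2\le\Lambda_4$. Proposition 1(a) for the fourth factor then gives $\operatorname{gap}(X_k)\ge c/L_0$ when $S_k\le L_3^2$. Finally, Proposition 1(a) for the first factor gives $\operatorname{gap}(Z_k)\ge c/L$ throughout. This proves items 1 and 2.

*Step 4: item 3.* Use one copy, with $W=\sqrt L$ and $\Lambda=C_1\log L$. Index the rows by $\Gamma$, and use two columns. Set

$$\mu\propto e^{\Lambda\mathbf 1_\Sigma},\qquad\nu_1=\frac{\mu_{\min}}L,\qquad D_X=\frac58\mathbf 1\mathbf 1^\top-\frac\eta LK,\qquad D_Y=\frac34\mathbf 1\mathbf 1^\top-\frac14e_1e_1^\top .$$

Split row $g$ into $4e^{\Lambda\mathbf 1_\Sigma(g)}$ points, giving $n$ points in all. Split the columns into $4$ and $nL-4$ points. Lemma 2 gives metric spaces of negative type and polynomial size, with uniform marginals.

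We claim that $X_k(g,2)/\mu_g\in[1/\Theta,\Theta]$ for all $k$, where $\Theta=4e^{2\bar\alpha}$. This holds at $k=0$. Assume it for an even $k$, when the first column has mass $\nu_1$. After the multiplicative update, the ratio of the first entry to the second in each row is at most $e^{2\bar\alpha}\Theta/L\le1$. Thus $X_{k+1}(g,2)/\mu_g\in[\frac12,1]$. The next update and column normalization place this ratio in $[e^{-2\bar\alpha}/4,2e^{2\bar\alpha}]$, which proves the claim.

Write the first column of $X_k$ as $s_kq_k$, where $q_k$ is a probability vector. Up to a term independent of $g$,

$$G(X_k)(g,1)-G(X_k)(g,2)=\frac{\eta s_k}{4L}(Kq_k)(g).$$

Normalizations change the ratios $X_k(g,1)/X_k(g,2)$ only by a common factor. Together with the claim, this gives (4) with $\tilde\alpha_k=\eta\alpha_ks_k/(4L)$ and $\|\xi_k\|_\infty\le\log\Theta$. Proposition 1 applies with $\xi=\log L$, and $T_k\le S_k$.

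The matrix $\widehat X_k=[\nu_1q_k,\ \mu-\nu_1q_k]$ is feasible. Moving its first column to the best row shows that

$$\operatorname{gap}(\widehat X_k)\ge\frac{\eta\nu_1^2}{4L}\operatorname{gap}_K(q_k)\ge\frac{\eta\nu_1^2}{4L}.$$

Also

$$\|X_k-\widehat X_k\|_1\le2|s_k-\nu_1|+\|X_k\mathbf 1-\mu\|_1\le\mathcal E(X_k),$$

because each of the two marginal errors is at most the $\ell^1$ distance to $\mathcal C$. Since $\mathcal E$ is $3$-Lipschitz, $\operatorname{gap}(\widehat X_k)\le4\mathcal E(X_k)$. These inequalities hold equally in the split instance, which proves item 3.

*Step 5: the guard.* For A-KL-BAPG and even $k$ with $S_k\le e^{cL}$, we claim that

$$\Delta(X_k)\ge L^{-C}S_k-C\log L.\tag{13}$$

In items 1 and 2, let $\iota\in\mathcal G$ be the involution $(\mathrm{id},-I_3)$ of the first factor. Take $g$ with first component in $\Sigma$, and with $t=0$ in the FGW form. Rows $1,\iota$ and columns $g,\iota g$ have cross-ratio $(p_k(g)/p_k(\iota g))^2$. The first component of $\iota g$ is improper, so Proposition 1(c) gives

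$$\Delta(X_k)\ge LT_k^{(1)}-2\xi^{(1)}\ge\eta S_k-3\xi^{(1)}.$$

In item 3, Proposition 1(c) gives $\Delta(X_k)\ge LT_k$. Here $T_k\ge\eta\nu_1S_k/(8L)$, because $s_{2t}=\nu_1$ and $\alpha_{2t}=\alpha_{2t+1}$. This proves (13).

Each half-step increases $\Delta$ by at most $4\alpha_k$. Hence $\Delta(X_{2k_0})\le2H+4S_{2k_0}=O(\log L)$. Let $k$ be the last even index with $S_k\le e^{cL}$. Then $S_k\ge e^{cL}-2\bar\alpha$, and $k\ge2k_0$ for large $L$. By (2) and (13),

$$a\log(k+1)\ge L^{-C}(e^{cL}-2\bar\alpha)-O(\log L).$$

Thus $k\ge\exp(e^{cL/2})$ for large $L$. ∎

### A.5 Matching Upper Bounds

In this subsection, constants depend only on $A_0$ and $\beta$. Regularity gives $h_k\le C/(k+1)$ and $S_k\le Ck^{1-\beta}$.

Since $G$ is affine, $X_k$ and $P_k$ are diagonal rescalings of $\Xi_k=X_0\odot\exp(S_kG(Z_k))$. The Lagrange conditions then show that

$$P_k=\arg\max_{P\in\mathcal C}\big\{\langle G(Z_k),P\rangle-\mathrm{KL}(P\|X_0)/S_k\big\}.\tag{14}$$

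**Proof of Proposition 3.** The first step is the telescoping argument of Ballu and Berthet (2023); see also Chizat (2024). Let $e_k$ be the sum of the two $\ell^1$ marginal errors of $X_k$. One marginal is exact in $X_k$ and the other is exact in $X_{k+1}$, so $e_k\le\|X_{k+1}-X_k\|_1$.

The matrices $X_0$ and $X_{k+1}$ share the marginal enforced at step $k$. The three-point identity therefore gives

$$\mathrm{KL}(X_0\|X_k)-\mathrm{KL}(X_0\|X_{k+1})-\mathrm{KL}(X_{k+1}\|X_k)=\alpha_k\langle G(X_k),X_0-X_{k+1}\rangle\ge-2\alpha_k .$$

Summing and using Pinsker's inequality, we obtain $\sum_{k<N}e_k^2\le4S_N$.

Let $k\ge k_1$, and write $X_k(i,j)=\Xi_k(i,j)e^{u_i+v_j}$. For $l\le k$, the entries of $\log\Xi_l$ lie in an interval of length $H+2S_k\le3S_k$. The latest row normalization, or the initialization, gives

$$u_i-\log\mu_i=-\log\sum_j\Xi_l(i,j)e^{v_j'}$$

for some $l\le k$ and some $v'$. So $u-\log\mu$ has oscillation at most $3S_k$. The same bound holds for $v-\log\nu$, and for the corresponding expressions in the potentials $u^*,v^*$ of $P_k$.

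Put $d_k=\|X_k-P_k\|_1$. Pinsker's inequality gives

$$d_k^2\le\langle\log X_k-\log P_k,X_k-P_k\rangle=\langle u-u^*,X_k\mathbf 1-\mu\rangle+\langle v-v^*,X_k^\top\mathbf 1-\nu\rangle\le3S_ke_k .$$

On a dyadic block $N\le k<2N$, restricted to $k\ge k_1$, Hölder's inequality yields

$$\sum h_kd_k\le C\Big(\frac1N\sum d_k^4\Big)^{1/4}\le C\Big(\frac{S_{2N}^3}N\Big)^{1/4}\le CN^{(2-3\beta)/4}.$$

This is summable over dyadic $N$, because $\beta>2/3$. ∎

**Proof of Theorem 2.** The bound for averages adapts the potential argument for fictitious play (Monderer and Shapley, 1996). Marks et al. (2026) give a related conditional-gradient interpretation for entropic GW. The second potential below is a version of the entropic GW dual used by Rioux et al. (2024).

All sums run over $k_1\le k<N$. We have $S_{k_1}\le(1+A_0)H$ and $\log(S_{k+1}/S_k)\le(1+A_0)h_k$. Hence, when $S_N\ge(1+A_0)^2H$,

$$\sum h_k\ge c\log(S_N/H).\tag{15}$$

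Define feasible averages by $\bar Z_{k_1}=X_0$ and $\bar Z_{k+1}=(1-h_k)\bar Z_k+h_kP_k$. Put $\bar d_k=\|Z_k-\bar Z_k\|_1$. Since $Z_{k+1}=(1-h_k)Z_k+h_kX_k$, we have $\bar d_{k+1}\le(1-h_k)\bar d_k+h_kd_k$. Thus $\sum h_k\bar d_k\le2+\sum h_kd_k$.

Also $h_k/S_k=1/S_k-1/S_{k+1}$. By Proposition 3, the errors $\delta_k=d_k+\bar d_k+H/S_k+h_k\le6$ therefore satisfy $\sum h_k\delta_k\le C$. Since $0\le\mathrm{KL}(P\|X_0)\le H$, (14) gives

$$\langle G(Z_k),P-P_k\rangle\le H/S_k\qquad\text{for all }P\in\mathcal C.\tag{16}$$

*Averages.* Compare $Z_k$ with $\bar Z_k$ and use (16). This gives

$$\mathcal E(Z_k)\le\langle G(Z_k),X_k-Z_k\rangle+C\delta_k.$$

For the bounded function $\Phi=-F/2$,

$$\Phi(Z_{k+1})-\Phi(Z_k)\ge h_k\langle G(Z_k),X_k-Z_k\rangle-2h_k^2 .$$

Hence $\sum h_k\mathcal E(Z_k)\le C$, and (15) proves the first bound.

*Iterates.* Define the uniformly bounded quantities

$$\Psi_k=\max_{P\in\mathcal C}\Big\{\Phi(P)-\tfrac12Q(P-Z_k)-\mathrm{KL}(P\|X_0)/S_k\Big\}.$$

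The first two terms equal $\Phi(Z_k)+\langle G(Z_k),P-Z_k\rangle$, so $P_k$ attains the maximum. Put $\kappa_k=Q(P_k-\bar Z_k)$, which is nonnegative under negative type. Using $P_k$ as a candidate in $\Psi_{k+1}$ gives

$$\Psi_{k+1}-\Psi_k\ge h_kQ(P_k-Z_k,X_k-Z_k)-\tfrac12h_k^2Q(X_k-Z_k)\ge h_k\kappa_k-Ch_k\delta_k .$$

Therefore $\sum h_k\kappa_k\le C$.

For $P\in\mathcal C$, apply (16) and the Cauchy–Schwarz inequality for $Q$ on matrices with zero marginals:

$$\langle G(P_k),P-P_k\rangle=\langle G(Z_k),P-P_k\rangle+Q(P_k-Z_k,P-P_k)\le C\delta_k+2\sqrt{\kappa_k}.$$

Thus $\mathcal E(X_k)^2\le C(\delta_k+\kappa_k)$, and $\sum h_k\mathcal E(X_k)^2\le C$. Inequality (15) proves the second bound. ∎

**Proof of Corollary 1.** By Theorem 2, it suffices to reach $S_N\ge He^{C/\varepsilon^2}$ for the iterates, or $S_N\ge He^{C/\varepsilon}$ for the averages. A-KL-BAPG has $S_N\ge c\log N$, while $\alpha_k=\bar\alpha(k+1)^{-3/4}$ has $S_N\ge cN^{1/4}$. This gives the upper bounds.

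For the lower bounds, apply item 1 of Theorem 1. Take $L$ to be a power of two comparable to a small multiple of $\varepsilon^{-2}$ or $\varepsilon^{-1}$, respectively. In both the GW and FGW forms, $H=O(\log L)\le1/\varepsilon$ for small $\varepsilon$. ∎
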